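# On the Limits of the Mild Intensity Condition for Decoupling in the 802.11 MAC Protocol

Claude

*Autonomous unpublished manuscript*

**Abstract**—Cho, Le Boudec and Jiang proved that the decoupling assumption is asymptotically valid for $N$ identical nodes with geometric backoff if no attempt probability exceeds $1/N$. They conjectured the same for two classes of nodes. We study which bounds $M/N$ guarantee decoupling. For phase-type backoff durations we find exact answers: with one class the guarantee holds if and only if $M\le1$, and with two classes it holds for no $M>0$. For geometric backoff, the fixed point is always unique when $M\le4$, yet decoupling fails in a one-class network with $M<4$. Each counterexample has a unique fixed point and a stable limit cycle, and the failure is proved for the stationary Markov chain. The original conjecture concerns geometric backoff; we prove its local version and leave the global one open.

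## I. Introduction

Bianchi's formula [1], [2] predicts the performance of a saturated 802.11 network from a *fixed point equation* (FPE). It rests on the decoupling assumption: in the stationary regime, nodes back off independently and see a constant collision probability. If each of $N$ nodes attempts with probability $q_k/N$ in backoff stage $k$, the stage occupancies follow an *ordinary differential equation* (ODE) as $N\to\infty$ [3]–[5]. Global stability of this ODE justifies the assumption, while uniqueness of its equilibrium does not [5]. Duffy [6] surveys the subject.

Sharma *et al.* [3] proved global stability for two stages. Bordenave *et al.* [4] proved it for infinitely many stages with $q_k=q_0/2^k$ and $q_0<\ln2$. Cho, Le Boudec and Jiang [7] proved it for any finite number of stages under the mild intensity condition
$$q_k\le1\quad\text{for all }k.\tag{MINT}$$
They also derived an ODE for two classes with different arbitration interframe spaces (AIFS), and conjectured that (MINT) makes it globally stable.

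Their examples of instability are numerical and lie far from (MINT): a bistable network with $\max q_k\approx56$, and an oscillating two-class network with $\max q_k\approx26$. The failures of decoupling studied in [8], [9] concern other regimes, namely short-term unfairness in finite networks and unscaled attempt probabilities.

Two features of their theorem invite improvement. One is the constant $1$. The other is the geometric law of the backoff durations, which the FPE does not need, since it involves only their means [2]. Call $N$ times the largest per-slot attempt probability the *intensity* of a network. We ask:

> *Which bounds $M$ on the intensity guarantee decoupling?*

Our answers are as follows.

| Guarantee | Known from [7] | This paper |
|---|---|---|
| Unique fixed point, one or two classes | true for $M\le1$ | true exactly for $M\le4$ |
| Decoupling, one class, geometric | true for $M\le1$ | false for some $M<4$ |
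| Decoupling, one class, phase-type | not treated | true exactly for $M\le1$ |
| Decoupling, two classes, phase-type | not treated | false for every $M>0$ |

The counterexamples share a mechanism. With collision probability $\gamma$, a packet reaches stage $K$ with probability $\gamma^K$. A deep stage can therefore react strongly to $\gamma$ while holding few nodes. If it releases them after a sufficiently regular delay, feedback of the opposite sign through stage $0$ makes the network oscillate.

The examples use many stages and their limit cycles are small. They delimit general theorems, and say nothing against the parameters or the uniform counters of the standard.

Section II describes the model. Sections III and IV give the results for one and two classes. Section V constructs the counterexamples, and Section VI states what remains open.

## II. Mean Field Model with General Backoff Durations

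### A. The Markov Chain

We keep the single-cell, greedy-node and error-free assumptions of [7]. A network has either one class, or two classes H and L with $\sigma_{\rm H}N$ and $\sigma_{\rm L}N$ nodes. The fractions are positive rationals with sum $1$. Class indices are omitted when clear.

Each class has stages $0,\dots,K$, where $K\ge1$, indexed modulo $K+1$. Stage $k$ consists of finitely many *phases*, including an entry phase $o_k$. In a slot where it is eligible, a node in phase $i$

- attempts with probability $q_i/N$;
- moves silently to phase $j$ of the same stage with probability $r_{ij}/N$;
- otherwise does nothing.

A lone attempt sends the node to $o_0$. A collision in stage $k$ sends it to $o_{k+1}$. We assume that every phase is reachable from its entry phase and leads to a phase with $q_i>0$. Class L is eligible only when the last $\Delta$ slots were idle, where $0\le\Delta<\infty$. All other nodes are always eligible.

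We call this a **phase-type** network. It is **geometric** if each stage has one phase, which is the model of [7]. Its **intensity** is $\max_iq_i$. Let $N\tau_k$ be the mean duration of stage $k$ in eligible slots. Intensity at most $M$ implies $\tau_k\ge1/M$.

### B. The ODE and Its Equilibrium Points

Let $\phi_i$ be the fraction of all nodes that are in phase $i$. For each class, put $y_k=\sum_{i\in\text{stage }k}q_i\phi_i$ and $x=\sum_ky_k$. Write its collision probability as $\gamma=1-e^{-\ell}$.

With one class, $\ell=x$. With two classes, the formulas of [7, Section IV] read
$$\ell_{\rm L}=x_{\rm H}+x_{\rm L},\qquad \ell_{\rm H}=x_{\rm H}-\ln\big(1-\varpi(1-e^{-x_{\rm L}})\big),\tag{1}$$
where $\varpi=(1+\gamma_{\rm L}\sum_{j=1}^{\Delta}e^{jx_{\rm H}})^{-1}$ is the fraction of slots open to class L. The mean field ODE is
$$\dot\phi_i=\sum_j(\phi_jr_{ji}-\phi_ir_{ij})-q_i\phi_i+1_{\{i=o_0\}}(1-\gamma)x+\sum_k1_{\{i=o_{k+1}\}}\gamma y_k,\tag{2}$$
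with the right-hand side multiplied by $\varpi$ for class L. Its equilibria have positive coordinates and correspond one-to-one to solutions of the FPE
$$x=\sigma Q(\ell)\ \text{ for each class},\qquad \frac1{Q(\ell)}=\sum_k\tau_k\nu_k,\qquad \nu_k=\frac{(1-\gamma)\gamma^k}{1-\gamma^{K+1}}.\tag{3}$$
Here $\sigma=1$ for one class.

For positive attempt rates, the derivatives $\alpha=\partial\ell_{\rm H}/\partial x_{\rm H}$ and $\beta=\partial\ell_{\rm H}/\partial x_{\rm L}$ satisfy
$$0<\beta\le\alpha\le1.\tag{4}$$
The first two inequalities follow from the identity $1/\gamma_{\rm H}=\sum_{j=0}^{\Delta-1}e^{-jx_{\rm H}}+e^{-\Delta x_{\rm H}}/\gamma_{\rm L}$ of [7, Appendix B]. The last follows from (1), since $\varpi$ is nonincreasing in $x_{\rm H}$.

### C. Decoupling and Its Failure

Let $\Phi^N$ be the occupancy vector under a stationary law of the $N$-node chain. Every weak limit of the laws of $\Phi^N$ is invariant under (2) [5], [10].

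We say that decoupling **holds** if $\Phi^N$ converges in probability to a constant. This is equivalent to asymptotic independence of sampled nodes with a fixed limit law [11], and it follows from global stability of (2). Decoupling **fails** if no subsequence converges in probability to a constant. In that case $\liminf_N\sum_i\operatorname{Var}\Phi_i^N>0$, so correlations between nodes do not vanish.

Our counterexamples satisfy the following condition.

> **(OSC)** The ODE has exactly one equilibrium $\phi^*$. It is linearly unstable and lies in the closure of the basin of an asymptotically stable, nonconstant periodic orbit.

**Lemma 1 (Oscillation Implies Failure).** Suppose that (OSC) holds and that only entry phases attempt. Then, for some neighborhood $D$ of $\phi^*$, $\mathsf P(\Phi^N\in D)$ is exponentially small in $N$. Decoupling fails, and the vector of collision probabilities converges to a constant along no subsequence.

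The proof is in Appendix A.

## III. Limits of the Mild Intensity Condition

### A. Uniqueness

The threshold in the next lemma is attained at the classical bistability cusp of slotted ALOHA [12], [13]. The lemma shows that no backoff rule in our model loses uniqueness earlier.

**Lemma 2 (Intensity Four Implies Uniqueness).** With one or two classes and intensity at most $4$, (3) has exactly one solution. For every $M>4$, some one-class geometric network of intensity $M$ has at least three.

*Proof:* Existence follows from Brouwer's theorem. Since $e^\ell\nu_k$ increases with $\ell$, we have $\nu_k'\ge-\nu_k$. For intensity at most $M$, write $1/Q=1/M+\sum_k(\tau_k-1/M)\nu_k$. Differentiation gives
$$Q'\le Q(1-Q/M)\le M/4.\tag{5}$$
Take $M=4$. As $Q$ is bounded and analytic on $(0,\infty)$, $Q'$ cannot equal $1$ on an interval. All difference quotients of $Q$ are thus below $1$, which settles the one-class case.

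With two classes, the difference $(\xi_{\rm H},\xi_{\rm L})$ of two solutions satisfies
$$\xi_{\rm H}=u(\alpha\xi_{\rm H}+\beta\xi_{\rm L}),\qquad \xi_{\rm L}=v(\xi_{\rm H}+\xi_{\rm L}).$$
Here $u<\sigma_{\rm H}$, $v<\sigma_{\rm L}$, and $\alpha,\beta$ are averages along a segment, so they obey (4). The determinant of this system is $1-v-u\kappa$, where $\kappa=\alpha(1-v)+\beta v>0$. If $v\le0$ then $\kappa\le1-v$, and if $v>0$ then $\kappa\le1$. In both cases the determinant is positive, so the solutions coincide.

For $M>4$, put $h(x)=(1/x-1/M)e^x$. Take $1/q_0=1/M+h(2)$ and $q_k=M$ for $k\ge1$. As $K\to\infty$, $e^x(1/x-1/Q(x))\to h(x)-h(2)$. This limit changes sign at least three times, because $h(0+)=\infty$, $h'(2)>0$ and $h(M)=0<h(2)$. The sign changes persist for large $K$. ∎

### B. Main Results

**Theorem 1 (The Constant One Is Exact for Phase-Type Backoff).**

(a) In every one-class phase-type network of intensity at most $1$, the ODE is globally exponentially stable and decoupling holds.

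(b) For every $M>1$, there is a one-class phase-type network of intensity at most $M$ in which (OSC) holds and decoupling fails.

*Proof of (a):* As in [7], we use that $xe^{-x}$ increases on $[0,1]$. Let $A$ and $B$ be the difference quotients of $xe^{-x}$ and $1-e^{-x}$ between $x(t)$ and $x^*$, or the derivatives if these points coincide. Then
$$A\ge0,\qquad B\ge1/e,\qquad \gamma(t)+A+Bx^*=1.$$

Put $v=\phi-\phi^*$. Subtract the equilibrium equations from (2), using $x-x^*=\sum_iq_iv_i$ and
$$\gamma y_k-\gamma^*y_k^*=\gamma(y_k-y_k^*)+By_k^*(x-x^*).$$
The result is $\dot v=vG(t)$, where $G(t)$ is a Markov generator. From phase $i$ of stage $k$, it has the silent rates $r_{ij}$, rate $q_i\gamma$ to $o_{k+1}$, rate $q_iA$ to $o_0$, and rate $q_iBy_l^*$ to $o_{l+1}$ for every $l$.

These rates are bounded and dominate those of a fixed irreducible generator. The transition matrices over unit time intervals therefore have entries bounded below. Since $\sum_iv_i=0$, $\|v\|_1$ decays exponentially. ∎

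Part (b) is proved in Section V-B.

For geometric backoff, Lemma 2 suggests that the right constant in (MINT) might be $4$. The next theorem, proved in Section V-C, rules this out.

**Theorem 2 (Geometric Backoff Oscillates Below Four).** There is a one-class geometric network with $\max_kq_k<4$ in which (OSC) holds and decoupling fails.

*Remark 1:* Thus, in the exact model of [7], the best constant for stability is strictly smaller than the best constant for uniqueness. Our gap below $4$ is exponentially small in the number of stages, and we give no numerical value for it.

## IV. Limits under Service Differentiation

**Theorem 3 (No Constant for Two Phase-Type Classes).** Fix any $M>0$, any finite $\Delta\ge0$, and any class fractions. There is a two-class phase-type network of intensity at most $M$ in which (OSC) holds and decoupling fails.

The proof is in Section V-B. The theorem of [7] thus extends to phase-type backoff, while the conjecture of [7] does not. For geometric backoff, the linear instability behind Theorem 3 is impossible under (MINT).

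**Theorem 4 (Local Form of the Conjecture).** In every two-class geometric network of intensity at most $1$, the equilibrium is locally exponentially stable.

*Proof:* Suppose that the linearization has an eigenvalue $s$ with $\Re s\ge0$ and $\Im s\ge0$. For each class, let $w_k,\xi,\lambda$ be the variations of $y_k,x,\ell$ along an eigenvector. Put $p=1-\gamma\ge1/e$. We first show that
$$\Re(\bar\xi\lambda)<x|\lambda|^2\ \text{ if }\lambda\ne0,\qquad \xi=0\ \text{ if }\lambda=0.\tag{6}$$
For $s=0$, linearizing (3) gives $\xi=\sigma Q'\lambda$, and $\sigma Q'<x$ by (5).

Now let $s\neq0$. After absorbing $\varpi$ into the $\tau_k$ of class L, the eigenvalue equations are
$$(1+s\tau_k)w_k=\gamma w_{k-1}+p\lambda y_{k-1}+1_{\{k=0\}}\,p(\xi-x\lambda).\tag{7}$$
Let $(F_k)$ be the fixed point of the cyclic contraction $F_k=h_k(p+\gamma F_{k+1})$, where $h_k=(1+s\tau_k)^{-1}$. Multiplying (7) by $F_k$ and summing gives
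$$\xi=x\lambda(1-R),\qquad R=\frac{1-\sum_k\nu_kF_{k+1}}{1-F_0}.$$

The contraction preserves the set $\{|F|\le1,\ \Im F\le0,\ \Re F\ge-\frac12\}$. Indeed, for $F$ in this set, $Z=p+\gamma F$ lies in the closed fourth quadrant, since $p>1/3$. So does $h_k$, which gives $\Im(h_kZ)\le0$. Also $|h_k-\frac12|\le\frac12$, which gives $\Re(h_kZ)\ge(\Re Z-|Z|)/2\ge-\frac12$.

Moreover, $|F_k|\le|h_k|<1$. The numerator and denominator of $R$ therefore have arguments in $[0,\pi/2)$. Hence $\Re R>0$, which proves (6).

The classes are coupled by $\lambda_{\rm L}=\xi_{\rm H}+\xi_{\rm L}$ and $\lambda_{\rm H}=(\alpha-\beta)\xi_{\rm H}+\beta\lambda_{\rm L}$. Put
$$E=(\alpha-\beta)|\xi_{\rm H}|^2+\beta|\lambda_{\rm L}|^2=\bar\xi_{\rm H}\lambda_{\rm H}+\beta\bar\xi_{\rm L}\lambda_{\rm L}.$$
By (4) and Cauchy–Schwarz, $|\lambda_{\rm H}|^2\le E$ and $\beta|\lambda_{\rm L}|^2\le E$. Unless both $\lambda$'s vanish, (6) gives the contradiction $E<(x_{\rm H}+x_{\rm L})E\le E$. If both vanish, so do both $\xi$'s. Then (7), which also holds for $s=0$, forces $w=0$. ∎

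*Remark 2:* For $M\le1$, the network of Theorem 3 has the same FPE as the geometric network with rates $1/\tau_k$. Their common fixed point is unstable in the first and locally stable in the second. Stability is therefore not determined by the mean backoff durations.

## V. Counterexamples

### A. Hopf Points

Consider a smooth one-parameter family of vector fields with an equilibrium. Let $J,G_2,G_3$ be the first three derivatives of the field there. A parameter value is a *supercritical Hopf point* if:

1. $J$ has simple eigenvalues $\pm\mathrm i\omega\ne0$, and all others have negative real part.
2. The pair crosses the imaginary axis with nonzero speed.
3. $\Re c_1<0$, where
$$c_1=\tfrac12\,\mathcal P\big(G_3(v,v,\bar v)+2G_2(v,v^{(0)})+G_2(\bar v,v^{(2)})\big).\tag{8}$$

Here $Jv=\mathrm i\omega v$, $v^{(0)}=-J^{-1}G_2(v,\bar v)$ and $v^{(2)}=(2\mathrm i\omega-J)^{-1}G_2(v,v)$. The functional $\mathcal P$ is defined by $\operatorname{Res}_{s=\mathrm i\omega}(s-J)^{-1}f=\mathcal P(f)v$.

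Such a point persists under $C^4$-small perturbations of the family. By the Hopf theorem [14, Chapters 3 and 5], nearby parameters on the unstable side have a small asymptotically stable cycle. It attracts the local unstable manifold, apart from the equilibrium itself.

By Lemma 2, a supercritical Hopf point among networks of intensity at most $4$ thus yields (OSC). Only entry phases attempt in our examples, so Lemma 1 then shows that decoupling fails. It remains to construct the Hopf points.

### B. Example 1: Rare Long Pauses

We embed the following system in (2).

**Lemma 3 (Core Oscillator).** Fix $0<c<1$. For all large $n$, the system
$$\begin{aligned}\dot B&=-B-cz, & z&=-B-\textstyle\sum_{j=1}^nC_j,\\ \dot C_1&=g(e^z-1)-nC_1,\quad & \dot C_j&=n(C_{j-1}-C_j)\quad(2\le j\le n)\end{aligned}\tag{9}$$
has a supercritical Hopf point at the origin for some $g>0$.

The proof is in Appendix B.

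*Proof of Theorems 1(b) and 3:* We may assume $M\le4$. Every entry phase attempts at rate $M$. All other phases are silent, and they form two pauses.

- The **first pause** is one phase in stage $0$. It is entered from $o_0$ at rate $\eta r_0$ and returns to $o_0$ at rate $\eta\mu$.
- The **second pause** is a chain of $n$ phases in stage $K$. It is entered from $o_K$ at rate $\eta r_1$. Each phase leads to the next at rate $\eta n$, and the last leads back to $o_K$ at that rate.

For Theorem 1(b), the single class has both pauses. For Theorem 3, class L has two stages and the first pause, while class H has $K+1$ stages and the second. Let $b$ and $d_1,\dots,d_n$ be the masses in the two pauses, and put $d=\sum_jd_j$. We choose $n$, then $K$ large, then $\eta$ small.

*Step 1: The reduced system.* At $\eta=0$, the variables $b,d_j$ are constant. So are the unpaused mass $m$ of each class, its attempt rate $x=Mm$, and its collision probability. The entry phases then follow a linear irreducible Markov equation and converge exponentially to $m\nu_k$. We thus have a normally attracting manifold of equilibria.

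By Fenichel's theorem [15, Theorem 9.1], a compact piece of it persists for small $\eta$ as an attracting, locally invariant manifold. In time $\eta t$, the field on this manifold tends in $C^r$, for any fixed $r$ and jointly in the parameters, to the reduced field
$$\dot b=\varpi(r_0U-\mu b),\qquad \dot d_1=r_1V\gamma^K-nd_1,\qquad \dot d_j=n(d_{j-1}-d_j).\tag{10}$$
Here $V=m(1-\gamma)/(1-\gamma^{K+1})$, where $m,\gamma$ belong to the class with the second pause. The remaining functions are as follows.

- With one class, $\varpi=1$, $m=1-b-d$ and $U=V$.
- With two classes, $m=\sigma_{\rm H}-d$ and $U=(\sigma_{\rm L}-b)/(1+\gamma_{\rm L})$.

It suffices to find a supercritical Hopf point of (10).

*Step 2: Signs.* Near $(b,d)=(0,0)$, the functions $U,V$ converge with all derivatives to positive limits as $K\to\infty$. Using these limits, define at a point $(b^*,0)$
$$\kappa_1=-\partial_b\ln\gamma,\quad\kappa_2=-\partial_d\ln\gamma,\quad u_1=\partial_b\ln U,\quad u_2=\partial_d\ln U.$$
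For small $b^*>0$, we have $\kappa_1,\kappa_2>0$, by (4) in the two-class case. We also have $b^*u_1<1$ and
$$u_2>0.$$
With one class, the last inequality holds because $U\to me^{-Mm}$, so $u_2=M-1/(1-b^*)$ and $M>1$. With two classes, it holds for every $M>0$, because $\gamma_{\rm L}$ decreases with $d$.

Fix such a $b^*$ and set
$$\delta=b^*u_2\frac{\kappa_1}{\kappa_2},\qquad c=\frac{\delta}{1-b^*u_1+\delta},\qquad \mu=\frac1{\varpi(b^*,0)(1-b^*u_1+\delta)}.$$
Then $0<c<1$. Take $n$ from Lemma 3, and let $g$ range near its Hopf value.

*Step 3: Rescaling.* Choose $r_0,r_1>0$ so that $b=b^*$, $d_j=d^*:=g/(nK\kappa_2)$ is an equilibrium of (10). Put
$$B=K\kappa_1(b-b^*),\qquad C_j=K\kappa_2(d_j-d^*).$$
Let $K\to\infty$, with stars denoting equilibrium values. Taylor's formula gives $V/V^*\to1$ and $K\ln(\gamma/\gamma^*)\to z$. Consequently,
$$\dot C_1=g\Big(\frac{V\gamma^K}{V^*(\gamma^*)^K}-1\Big)-nC_1\ \to\ g(e^z-1)-nC_1,$$
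$$\dot B\ \to\ \varpi\mu\Big((b^*u_1-1)B+\delta\sum_jC_j\Big)=-B-cz.$$
The convergence is locally uniform in $(B,C,g)$, with all derivatives. The Hopf point of (9) therefore persists in (10) for large $K$, and then in (2) for small $\eta$. ∎

### C. Example 2: Six Slow Geometric Stages

Geometric stages cannot form a nearly deterministic pause here, because a node may succeed at each of them. Six slow stages nevertheless give a small excess phase lag, which is enough near the cusp.

Put $p=e^{-2}$, $\gamma_*=1-p$, $\tau=(1+e^2)/4$ and
$$(t_0,\dots,t_5)=(20,1,1,\tfrac12,\tfrac12,\tfrac12).$$
Define
$$\Pi_j(\zeta)=\prod_{l=0}^j\frac1{1+t_l\zeta},\qquad F=p\sum_{j=0}^4\gamma_*^j\Pi_j+\gamma_*^5\Pi_5.$$
Telescoping gives $(1-F)/\zeta=\sum_{j=0}^5\gamma_*^jt_j\Pi_j$.

**Lemma 4 (Critical Damping).** Let $\chi_a(\zeta)=\zeta+a+g(1-F(\zeta))/\zeta$. There are $g,a_0>0$ such that the zeros of $\chi_{a_0}$ in $\Re\zeta\ge0$ are exactly $\pm\mathrm i$, and $\Re\chi_{a_0}'(\mathrm i)>0$.

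The proof is in Appendix C.

*Proof of Theorem 2:* Fix this $g$. For large $K$ and $a$ near $a_0$, put
$$\eta^2=\frac{8p^2K\gamma_*^{K-6}}{\tau g},\qquad M=4-2\tau a\eta<4.$$
Set $q_k=M$ for $1\le k\le K-6$, and $q_{K-5+j}=\eta/t_j$ for $0\le j\le5$. Choose $q_0$ so that $x=2$ solves (3). All limits below are as $K\to\infty$. Note that $\eta$ is exponentially small.

*Step 1: Coordinates.* Let $\epsilon=\gamma_*^{K+1}=O(\eta^2/K)$. At equilibrium, $y_k^*=2p\gamma_*^k/(1-\epsilon)$. Put $b_k=(M\tau_k-1)y_k^*$.

The FPE says that $\sum_kb_k=M-2$. The $b_k$ of the six slow stages are $O(\eta/K)$, and those of the middle stages vanish. Hence
$$b_0=2-2\tau a\eta+O(\eta/K),\qquad\tau_0\to\tau.$$
In particular, $0<q_0<M$, so the intensity is $M$.

In the variables $u_k=y_k/y_k^*$, the ODE reads
$$\begin{aligned}\tau_0\dot u_0&=\frac{1-\epsilon}{2p}\,xe^{-x}+\epsilon\frac{\gamma(x)}{\gamma_*}u_K-u_0,\\ \tau_k\dot u_k&=\frac{\gamma(x)}{\gamma_*}u_{k-1}-u_k\quad(k\ge1),\qquad x=M-\sum_kb_ku_k.\end{aligned}\tag{11}$$
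We study (11) on $\mathbb R^{K+1}$. The total mass $\Sigma=\sum_k\tau_ky_k^*u_k$ obeys $\dot\Sigma=Me^{-x}(1-\Sigma)$. The extension thus adds one negative eigenvalue, and every cycle and unstable manifold lies in the physical hyperplane $\Sigma=1$.

*Step 2: Linear response.* Put $h_k=(1+s\tau_k)^{-1}$ and $\rho=p/\gamma_*$. The equation $(s-J)w=(f_k/\tau_k)_k$ is
$$\begin{aligned}w_0&=h_0\big[-\tfrac{1-\epsilon}2\xi+\epsilon(w_K+\rho\xi)+f_0\big],\\ w_k&=h_k[w_{k-1}+\rho\xi+f_k]\quad(k\ge1),\end{aligned}\tag{12}$$
with $\xi=\xi(w):=-\sum_kb_kw_k$.

For $\Re s\ge-\eta/40$, all products $h_j\cdots h_k$ are uniformly bounded. Indeed, six factors have modulus at most $2$, and the others at most $1+O(\eta)$. If $\xi$ is regarded as given, (12) therefore has a unique solution. In the maximum norm it satisfies
$$\|w\|=O(K)(|\xi|+\|f\|),\qquad w_0=h_0(f_0-\xi/2)+O(\eta^2)(|\xi|+\|f\|).\tag{13}$$
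Substituting this solution into $\xi=-\sum_kb_kw_k$ gives
$$X(s)\,\xi=-b_0h_0f_0+O(\eta\|f\|),\tag{14}$$
where both $X$ and the right-hand side are analytic in $s$, and
$$X(s)=1-\frac{b_0h_0}2+\rho\sum_{k=K-5}^Kb_k\sum_{j=1}^kh_j\cdots h_k+O(\eta/K).\tag{15}$$
The feedback through $\xi$ has rank one. By the matrix determinant lemma, the eigenvalues of $J$ in this half-plane are the zeros of $X$, with multiplicity.

*Step 3: Spectrum.* By (15), $X(s)=s\tau_0/(1+s\tau_0)+O(\eta)$. Every zero with $\Re s\ge0$ is therefore $O(\eta)$.

For $s=\eta\zeta$ with $\zeta$ bounded, the inner sum in (15) at $k=K-5+l$ is $K(\Pi_l(\zeta)+o(1))$. Our choice of $\eta$ then gives
$$\frac{X(\eta\zeta)}{\tau\eta}\to\chi_a(\zeta).$$
These estimates are uniform for bounded complex $a,\zeta$ with $\Re\zeta\ge-1/40$, so the derivatives converge as well. The zero of $\chi_a$ at $\mathrm i$ moves with velocity $-1/\chi_{a_0}'(\mathrm i)$, whose real part is negative. By Lemma 4, Hurwitz's theorem and the implicit function theorem, Hopf conditions 1 and 2 hold at some $a_K\to a_0$, with $\omega/\eta\to1$.

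*Step 4: Sign of $c_1$.* Normalize the eigenvector by $\xi(v)=1$. Then $\|v\|=O(K)$ by (13). The second and third derivatives of the right-hand sides of (11) have norm $O(1)$.

At $x=2$, the function $xe^{-x}$ has second derivative $0$ and third derivative $p$. In row $0$, the second derivative therefore has norm $O(\epsilon)$, and the third derivative at $(v,v,\bar v)$ equals $\frac12+o(1)$.

The vectors $v^{(0)},v^{(2)}$ solve (12) at $s=0$ and $s=2\mathrm i\omega$, with $\|f\|=O(K^2)$ and $f_0=O(\epsilon K^2)$. At both points, $|X|$ is of exact order $\eta$ by Lemma 4. Equations (13) and (14) show that both vectors have norm $O(K^3)$.

The argument of $\mathcal P$ in (8) is thus $(f_k/\tau_k)_k$, with $\|f\|=O(K^4)$ and $f_0=\frac12+o(1)$. Taking the residue of $\xi$ in (14) yields
$$c_1=\frac{-b_0h_0f_0+O(\eta K^4)}{2X'(\mathrm i\omega)}\ \longrightarrow\ -\frac1{2\tau\chi_{a_0}'(\mathrm i)}.$$
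The limit has negative real part, so the Hopf point is supercritical. ∎

## VI. Concluding Remarks with Open Problems

For phase-type backoff, the reach of the mild intensity condition is now known exactly. Its constant cannot be raised for one class, and no constant works for two.

Two questions remain for geometric backoff. The first is the value of the best one-class constant, which lies in $[1,4)$. The second is the global form of the conjecture of [7]. By Theorem 4, a counterexample would have to coexist with a locally stable equilibrium. By Theorem 3, a proof must use more about the geometric law than its bound on attempt probabilities.

## Appendix

### A. Proof of Lemma 1

We compare exponential costs in the manner of Freidlin and Wentzell [16]; see also [17]. Let $\Phi(t)$ be the occupancy vector in slot $t$, and $\Psi$ the flow of (2).

*Tracking.* For all $T,\varepsilon>0$ there is $\kappa>0$ such that, for large $N$ and every initial state,
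$$\mathsf P\Big(\max_{t\le NT}|\Phi(t)-\Psi_{t/N}(\Phi(0))|>\varepsilon\Big)\le e^{-\kappa N}.\tag{16}$$
To see this, let $I\in\{0,\dots,\Delta\}$ count consecutive idle slots, capped at $\Delta$. From state $(\phi,I)$, the drift of $\Phi$ is $f(\phi,I)/N+O(N^{-2})$, and $I$ has transition matrix $P_\phi+O(1/N)$. Both $f$ and $P_\phi$ are smooth in $\phi$. The field of (2) is the $P_\phi$-stationary mean $\bar f$ of $f$.

From any state, $P_\phi$ reaches $\Delta$ in $\Delta$ steps with probability bounded below. Hence $h-P_\phi h=f-\bar f$ has a Lipschitz solution, and $\Phi+h(\Phi,I)/N$ has drift $\bar f(\Phi)/N+O(N^{-2})$. The number of nodes moving in a slot is dominated by a binomial variable with bounded mean, so it has bounded exponential moments. The exponential martingale inequality and Gronwall's lemma give (16).

*Steering.* Near $\phi^*$, every phase holds a positive fraction of the nodes. After waiting $\Delta$ idle slots when necessary, each of the following occurs, with no other change, with probability bounded below:

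- one prescribed silent move;
- one success from a prescribed stage;
- a collision between a node of a prescribed stage and a node in $o_0$, followed by a success from $o_1$.

The net effect of the last is to advance one node by one stage. One node can therefore be transferred between any two phases of its class in boundedly many slots, with probability bounded below.

Let $D$ be the open ball of small radius $\delta$ about $\phi^*$. It follows that any feasible occupancy vector in $D$ is reached from any other within $O(\delta N)$ slots, with probability at least $e^{-A\delta N}$. The constant $A$ does not depend on $\delta$.

*Comparison.* By asymptotic stability, there are closed neighborhoods $U_1\subset U_2$ of the cycle, with $\phi^*\notin U_2$, and constants $T,\varepsilon$ with the following property. A path that is $\varepsilon$-close on $[0,T]$ to a solution started in $U_1$ stays in $U_2$ and ends in $U_1$. Take the corresponding $\kappa$ in (16). A chain started in $U_1$ then stays in $U_2$ for $e^{\kappa N/2}$ slots with probability tending to $1$.

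Choose $\delta$ so that $A\delta<\kappa/4$ and $D\cap U_2=\emptyset$. By (OSC), $D$ contains a point of the basin of the cycle. Steer to the nearest feasible vector, and apply (16) until the chain enters $U_1$. This gives an integer $T'$ such that, from any state in $D$, the chain avoids $D$ during $[T'N,e^{\kappa N/2}]$ with probability at least $\frac12e^{-\kappa N/4}$.

In the stationary chain, consider the times $t=0,T'N,2T'N,\dots$ up to $e^{\kappa N/2}$. The events that $\Phi(t)\in D$ and that this avoidance follows $t$ are disjoint. Hence
$$\mathsf P(\Phi^N\in D)\le2T'Ne^{-\kappa N/4}.$$

A weak limit of the laws of $\Phi^N$ is thus invariant and gives no mass to the only equilibrium. It cannot be a point mass. Finally, suppose that the collision probabilities were constant on its support. Each class would then follow, up to a time change, a fixed Markov equation with a unique stationary law. The invariant support would be a single point, which we have just excluded. ∎

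### B. Proof of Lemma 3

Put $\theta_*=(1+4\pi^2)/(2c)$ and $g=n/\theta$, with $\theta\in[\theta_*/2,2\theta_*]$. Define
$$E(s)=(1+s/n)^{-n},\qquad P(s)=s-\frac{cs}{1+s},\qquad Y(s)=1-E(s)+\frac\theta nP(s).$$
The characteristic polynomial of (9) is $g(1+s)(n+s)^nY(s)/s$. It does not vanish at $0$.

*Spectrum.* For $\Re s\ge0$ and $n\ge2$,
$$|E(s)|^{-1}\ge1+\frac{|s|^2}{2n},\qquad \Re\Big(1+\frac\theta nP(s)\Big)\ge1-\frac{\theta c}n.$$
For large $n$, a zero of $Y$ in this half-plane therefore satisfies $|s|^2\le2\theta c/(1-\theta c/n)<9\pi^2$.

On $|s|\le3\pi$, $Y$ tends to $1-e^{-s}$. So it has exactly three zeros there, all simple: $0$, $\lambda$ and $\bar\lambda$, with $\lambda\to s_0:=2\pi\mathrm i$. The function $Y$ is analytic in $(s,\theta,1/n)$, and $E=e^{-s}(1+s^2/(2n)+O(n^{-2}))$. Thus
$$\lambda=s_0+\frac1n\Big(\frac{s_0^2}2-\theta P(s_0)\Big)+O(n^{-2}),\qquad \Re\lambda=\frac{2\pi^2}n\Big(\frac\theta{\theta_*}-1\Big)+O(n^{-2}).$$
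These expansions may be differentiated in $\theta$. Hopf conditions 1 and 2 therefore hold at some $\theta_n\to\theta_*$.

*Sign of $c_1$.* The only nonlinear term is $e^z-1-z$. The transfer function from this term to $z$ is $-W$, where $W=(1-E)/Y$. Normalize $v$ by $z(v)=1$. Then (8) becomes
$$c_1=\tfrac12\big(\operatorname{Res}_\lambda W\big)\big(2W(0)+W(2\lambda)-1\big).$$

Put $\Lambda=2\theta_*-1>4\pi^2$. Since $\theta_*c=(1-s_0^2)/2$, we have $\theta_*P(s_0)=s_0(\Lambda+s_0)/2$. The expansions above give
$$W(0)\to1,\qquad n\operatorname{Res}_\lambda W\to-\tfrac12s_0(\Lambda+s_0),$$
$$n(1-E(2\lambda))\to-s_0(\Lambda+2s_0),\qquad nY(2\lambda)\to-\frac{3s_0^3}{1+2s_0}.$$
Hence
$$nc_1\to-\frac{s_0(\Lambda+s_0)}4\Big(1+\frac{(\Lambda+2s_0)(1+2s_0)}{3s_0^2}\Big).$$
The real part of the limit is $-(2\Lambda^2+3\Lambda-28\pi^2)/12$, which is negative. ∎

### C. Proof of Lemma 4

Direct multiplication gives the exact values
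$$\big(401\,\Im\Pi_j(\mathrm i)\big)_{j=0}^5=(-20,\,-10.5,\,-0.5,\,3.6,\,6.16,\,6.976).$$
Since $F=\Pi_0+\sum_{j=1}^5\gamma_*^j(\Pi_j-\Pi_{j-1})$ and $\gamma_*>0.864$,
$$401\,\Im F(\mathrm i)=-20+9.5\gamma_*+10\gamma_*^2+4.1\gamma_*^3+2.56\gamma_*^4+0.816\gamma_*^5>0.13.$$

Put $\psi(\omega)=(1-\Re F(\mathrm i\omega))/\omega^2$, $g=1/\psi(1)$ and $a_0=g\,\Im F(\mathrm i)>0$. For $\omega>0$,
$$\chi_a(\mathrm i\omega)=a-\frac{g\,\Im F(\mathrm i\omega)}\omega+\mathrm i\omega\big(1-g\psi(\omega)\big).\tag{17}$$

The function $F$ is a convex combination of the $\Pi_j$. With $r(\omega)=(1+400\omega^2)^{-1/2}$, this gives $|F(\mathrm i\omega)|\le r$ and $|\omega\frac{d}{d\omega}F(\mathrm i\omega)|\le6r$.

- For $\omega\ge\frac12$, we have $r<0.1$, so $\omega^3\psi'\le0.6-1.8<0$.
- For $0<\omega\le\frac12$, concavity of $1-r$ in $\omega^2$ gives $\psi\ge(1-r)/\omega^2\ge3.6>\psi(1)$.

Thus $g\psi=1$ only at $\omega=1$. Also $\chi_a(0)>0$ for $a\ge0$. For such $a$, the only zeros on the imaginary axis are therefore $\pm\mathrm i$, at $a=a_0$. Differentiating (17) gives $\Re\chi_{a_0}'(\mathrm i)=-g\psi'(1)>0$.

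Finally, $(1-F)/\zeta$ is bounded in $\Re\zeta\ge0$. The zeros of $\chi_a$ there are thus bounded, and there are none for large $a$. No zero crosses the axis while $a>a_0$, so there is none in the open right half-plane at $a=a_0$. ∎

## References

[1] G. Bianchi, "Performance analysis of the IEEE 802.11 distributed coordination function," *IEEE J. Sel. Areas Commun.*, vol. 18, 2000.

[2] A. Kumar, E. Altman, D. Miorandi, and M. Goyal, "New insights from a fixed-point analysis of single cell IEEE 802.11 WLANs," *IEEE/ACM Trans. Netw.*, vol. 15, 2007.

[3] G. Sharma, A. Ganesh, and P. Key, "Performance analysis of contention based medium access control protocols," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

[4] C. Bordenave, D. McDonald, and A. Proutière, "A particle system in interaction with a rapidly varying environment: Mean field limits and applications," *Netw. Heterog. Media*, vol. 5, 2010.

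[5] M. Benaïm and J.-Y. Le Boudec, "A class of mean field interaction models for computer and communication systems," *Perform. Eval.*, vol. 65, 2008.

[6] K. R. Duffy, "Mean field Markov models of wireless local area networks," *Markov Process. Related Fields*, vol. 16, 2010.

[7] J. Cho, J.-Y. Le Boudec, and Y. Jiang, "On the asymptotic validity of the decoupling assumption for analyzing 802.11 MAC protocol," arXiv:1106.6328, 2011.

[8] A. Bhattacharya and A. Kumar, "Analytical modeling of IEEE 802.11 type CSMA/CA networks with short term unfairness," arXiv:1607.07021, 2016.

[9] R. Combes, F. Mathieu, and T. Bonald, "Exponential backoff: Meta-stability and implicit admission control," arXiv:2609.37073, 2026.

[10] M. Benaïm and J.-Y. Le Boudec, "On mean field convergence and stationary regime," arXiv:1111.5710, 2011.

[11] A.-S. Sznitman, "Topics in propagation of chaos," *Lecture Notes in Mathematics*, vol. 1464, Springer, 1991.

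[12] A. B. Carleial and M. E. Hellman, "Bistable behavior of ALOHA-type systems," *IEEE Trans. Commun.*, vol. 23, 1975.

[13] Y. Onozato and S. Noguchi, "On the thrashing cusp in slotted ALOHA systems," *IEEE Trans. Commun.*, vol. 33, 1985.

[14] Y. A. Kuznetsov, *Elements of Applied Bifurcation Theory*, 3rd ed., Springer, 2004.

[15] N. Fenichel, "Geometric singular perturbation theory for ordinary differential equations," *J. Differential Equations*, vol. 31, 1979.

[16] M. I. Freidlin and A. D. Wentzell, *Random Perturbations of Dynamical Systems*, Springer, 1984.

[17] M. Benaïm, "Recursive algorithms, urn processes and chaining number of chain recurrent sets," *Ergodic Theory Dynam. Systems*, vol. 18, 1998.
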